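# Complete Robust Submodular Partitioning under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ blocks, each independent in a matroid, such that the smallest submodular value of a block is as large as possible. The known approximation algorithms may discard elements. We study the complete problem, in which every element must be assigned. Its optimum can be $m$ times smaller, and its solutions are common bases of two matroids. Over common bases in general, submodular maximization has no constant approximation under complexity assumptions. We show that partitions of a single matroid are an exception: any monotone submodular function of the element-to-block assignment can be maximized within a constant factor in randomized polynomial time. This gives a constant approximation for complete robust partitioning, for every matroid and every $m$. When the blocks belong to agents with different submodular functions, we also compute a complete feasible allocation that gives every agent a constant fraction of her maximin share. The rounding step is a single weighted matroid intersection. Its analysis rests on an inequality for random spanning trees.

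## 1 Introduction

Robust submodular partitioning divides a ground set $V$ into $m$ blocks so that even the worst block represents $V$ well. Wang, Zhou, Lavania & Bilmes [28] added a constraint on each block, and obtained the ratio $\frac{1-1/e}{5}$ for an arbitrary matroid. As they point out, their output may omit elements. It is a *packing* of independent sets, which need not be a partition.

In many applications nothing can be omitted. When a network is divided into forests, every link must belong to some forest. When shifts are divided subject to nested workload limits, every shift must be staffed. Completeness is also part of the standard model of fair division under matroid constraints [1, 8, 16]. Under a cardinality bound or class quotas, leftover elements can be added greedily. Under a general matroid, a good packing may be far from every complete partition (Section 3.1).

Complete partitions are the common bases of two matroids, so linear objectives can be optimized exactly. Submodular objectives over common bases are much harder. Already for bipartite perfect matchings, the multilinear relaxation has a polynomial integrality gap [18], and constant approximations are ruled out under complexity assumptions [13].

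In this work, we show that these barriers disappear when all blocks obey the same matroid. Let $V$ be partitionable into $m$ independent sets. We give randomized polynomial-time algorithms that return complete partitions with the following guarantees.

1. **Any submodular objective.** Every monotone submodular function on $V\times[m]$ can be maximized within a factor $1/550$ (Theorem 2). This includes the welfare $\sum_j f_j(A_j)$.
2. **Robust partitioning.** The objective $\min_j f(A_j)$ can be maximized within a factor $1/1650$ (Theorem 3).
3. **Maximin shares.** Agents with different monotone submodular functions can all receive a constant fraction of their maximin shares (Theorem 4).

To our knowledge, no constant factor was known for any of these problems under general matroids. The third result appears to be new even as an existence statement for additive functions. The constants are not optimized, and the one in Theorem 4 is very small.

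## 2 Related Work

Without constraints, constant ratios for robust partitioning and submodular maximin shares are due to Barman & Krishnamurthy [4], Ghodsi et al. [20], and Ben Uziahu & Feige [5]. Boehmer [10] studies the case of identical functions. Beating $1-1/e$ by a constant is NP-hard [10, 22], and this carries over to our problem by taking the free matroid. Wang et al. [28] treat matroid and knapsack constraints, and Amanatidis et al. [2] obtain maximin share guarantees under $p$-systems. Both allow unassigned elements.

Biswas & Barman [8] initiated the study of complete fair allocations under matroid constraints. For additive agents, envy-freeness up to one good is achievable under partition and transversal matroids [8, 15], and within a factor $1/2$ under base-orderable matroids [14]. For general matroids, Akrami et al. [1] and Bérczi et al. [6] prove that a partition into bases can balance one additive function up to a single element. Barman [3] approximately balances a Lipschitz function, with blocks that are guaranteed only half of the full rank. These results do not give multiplicative guarantees for our objectives.

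The closest algorithmic work is by Chekuri, Rohwedder, Singer, Vondrák & Zenklusen [13]. For submodular maximization over common bases of size $K$, they obtain the ratio $\Omega(K^{-\epsilon})$ in polynomial time and $\Omega(1/\log K)$ in quasi-polynomial time. They also prove nearly logarithmic hardness, assuming the projection games conjecture and that NP has no subexponential Las Vegas algorithms. Theorem 2 improves their ratios to a constant for matroid partitions.

Our algorithm follows the framework of continuous greedy [11] and contention resolution [12]. The analysis borrows the Eisenberg–Gale logarithmic objective and Stein's use of integration by parts to measure overfitting [27]. Lemma 2 is a weighted, directed relative of Foster's theorem [19]. One step in its proof is the classical argument that cut metrics are hypermetric.

## 3 Preliminaries and Formulation

All objective functions are monotone, submodular, zero on $\emptyset$, and given by value oracles. We write $f(v|X)=f(X\cup\{v\})-f(X)$. For a vector $a$, we write $a(X)=\sum_{s\in X}a_s$, and $|a|$ for the sum of all entries.

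The matroid $\mathcal M$ on $V$ has rank $r\ge1$ and is given by an independence oracle. We assume that $V$ can be partitioned into $m$ independent sets. As in [16], add $mr-|V|$ free elements of zero value and truncate to rank $r$. Partitions into independent sets then correspond to partitions into bases, with the same values. Let $\Pi$ be the set of ordered partitions $A=(A_1,\dots,A_m)$ of $V$ into bases. The complete robust partitioning problem is

$$\mu(f)=\max_{A\in\Pi}\ \min_{j\in[m]}f(A_j).\tag{1}$$

The number $\mu(f)$ is also the *maximin share* of an agent with function $f$.

We identify $A\in\Pi$ with the set of pairs $\{(v,j):v\in A_j\}\subseteq N=V\times[m]$. Let $\mathcal B$ be the base polytope of $\mathcal M$, and let

$$Q=\Big\{(z^1,\dots,z^m)\in\mathcal B^m:\ \sum_j z^j=\mathbf 1\Big\}.$$

Let $Q^\downarrow$ consist of the nonnegative vectors dominated by a point of $Q$. For a function $g$ on $S\subseteq N$, its multilinear extension is $G(y)=\mathbb E\,g(R)$, where $R$ contains each $s\in S$ independently with probability $y_s$.

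We use five standard facts.

- **(F1) Integrality** [17, 26]. $Q$ is the convex hull of $\Pi$, and linear functions can be maximized over $\Pi$ in polynomial time.
- **(F2) Faces** [26]. For $b\in\mathcal B$, take a maximal chain of sets whose rank constraints are tight. Its consecutive differences partition $V$, and we call them the *parts* of $b$. Each part $C$ has $b(C)\in\mathbb Z$. The smallest face containing $b$ is the product of its projections to the parts. Its directions are exactly the vectors that sum to zero on every part.
- **(F3) Symmetric exchange** [24]. If $b,b'\in\mathcal B$ and $b_v>b'_v$, there is $v'$ with $b_{v'}<b'_{v'}$ such that $b+\epsilon d$ and $b'-\epsilon d$ lie in $\mathcal B$ for $d=\mathbf 1_{v'}-\mathbf 1_v$ and all small $\epsilon>0$.
- **(F4) Multiple exchange** [21]. For disjoint bases $B,B'$ and any $X\subseteq B$, there is $Y\subseteq B'$ such that $(B\setminus X)\cup Y$ and $(B'\setminus Y)\cup X$ are bases. It can be found by matroid intersection.
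- **(F5) Continuous greedy** [11, 12]. For $g$ on $N$, one can find in polynomial time, with high probability, $y\in Q^\downarrow$ with $G(y)\ge0.63\max_{A\in\Pi}g(A)$.

### 3.1 Discussion of Packings and Other Constraints

The packing optimum can exceed (1) by a factor $m$. Take a path on $m\ge2$ vertices, replace every edge by $m$ parallel copies, and join a new vertex to each path vertex by one spoke. Let $f$ be additive. Each spoke has value $1/m$, some $m-1$ path edges have value 1, and the rest have value 0. The star of spokes and the $m-1$ valuable edges form $m$ disjoint forests of value 1. In a partition into $m$ forests, however, every forest spans the path and contains exactly one spoke. Hence $\mu(f)=1/m$.

The restriction to one common matroid is also needed. Under a knapsack constraint, deciding whether a complete partition exists is bin packing. Under two matroid constraints per block, it is again intractable [7]. If blocks may have different matroids, then welfare maximization with two blocks already contains the common base problem of [13], by giving the second block a dual matroid.

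## 4 Sample-and-Match Based Algorithms

Alg. 1 samples pairs from a fractional solution, linearizes $g$ on the sample, and solves the resulting linear problem. Fix an order on $N$, and let $R_{<s}$ denote the members of $R$ that precede $s$.

**Algorithm 1: Sample-and-Match**

**Input:** $g$ on $S\subseteq N$, a point $y\in Q^\downarrow$, a vector $c\in\mathbb R^N_{\ge0}$.

1. Include each $s\in S$ in $R$ independently with probability $y_s$.
2. Set $w_s=g(s|R_{<s})$ for $s\in R$, and $w_s=0$ otherwise.
3. Return $A\in\Pi$ maximizing $w(A)+c(A)$.

By submodularity, $g(X\cap S)\ge w(X)$ for every $X\subseteq N$. The linear term will be used in Section 5 to protect earlier assignments.

Call $(S,c)$ *admissible* if $S$ and the support of $c$ share no element of $V$ and no block index, and together use at most $m/2$ block indices.

**Theorem 1 (Rounding).** *The output of Alg. 1 satisfies the following.*

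*(a) If $(S,c)$ is admissible, then $\mathbb E[w(A)+c(A)]\ge G(y)/171+c\cdot y$.*

*(b) If $S=N$ and $c=0$, then $\mathbb E\,g(A)\ge G(y)/342$.*

The idea of the proof (details in Appendix A) is to replace the sample by independent gamma variables and fit a fractional partition to them. Integration by parts bounds the error of the fit by the sensitivity of its dual prices. On each face of the polytope, this sensitivity is at most the expected weight of a random spanning tree in a certain digraph. That weight is controlled by sets of arcs with distinct tails.

The common matroid enters at the last step. The unused blocks are interchangeable, and they can be rearranged separately within each part of their average. Such a rearrangement realizes a constant fraction of any set of arcs with distinct tails. Optimality of the fit then bounds the price of that set.

**Theorem 2 (Submodular Maximization over Partitions).** *For any monotone submodular $g$ on $V\times[m]$, a randomized polynomial-time algorithm finds, with high probability, $A\in\Pi$ with $g(A)\ge\frac1{550}\max_{O\in\Pi}g(O)$.*

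The rounding also has a structural consequence.

**Corollary 1 (Random Partitions into Bases).** *For each $y\in Q$, one distribution on $\Pi$ satisfies $\mathbb E\,g(A)\ge G(y)/342$ for all monotone submodular $g$ simultaneously.*

For example, take $y\equiv1/m$. Every union of $m$ disjoint spanning trees has a random decomposition into spanning trees in which each tree is, in expectation and up to a constant, as valuable as an independent $1/m$-sample of the edges.

## 5 Exchange Based Algorithms for the Robust Objective

Theorem 2 controls a sum of block values. To control the minimum, we use the fact that valuable sets sharing a block can be moved apart without loss.

**Lemma 1 (Separation).** *Let $U_1,\dots,U_m$ be disjoint sets, each contained in some block of a given $A\in\Pi$. In polynomial time one can find $A'\in\Pi$ with $U_i\subseteq A'_i$ for all $i$.*

It therefore suffices to find $m$ disjoint valuable sets, each inside a block. Alg. 2 uses the largest singletons for some of them and cuts the others out of a partition with high welfare.

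**Algorithm 2: Cut-and-Separate**

**Input:** $f$, with $f(v_1)\ge f(v_2)\ge\cdots$ and the convention $f(v_0)=\infty$.

1. Separate $\{v_1\},\dots,\{v_m\}$ by Lemma 1 and record the result.
2. For $h=0,\dots,m-1$, with $H=\{v_1,\dots,v_h\}$ and $k=m-h$:
   - Find $A$ by Theorem 2 for $g(A)=\sum_{j\le k}f(A_j\setminus H)$.
   - Set $\tau=\min\{f(v_h),\,g(A)/(3k)\}$.
   - Scan each $A_j\setminus H$ with $j\le k$, closing the current piece whenever its value reaches $\tau$.
   - If there are at least $k$ closed pieces, separate $k$ of them and the singletons of $H$, and record the result.
3. Return the best recorded partition.

**Theorem 3 (Complete Robust Partitioning).** *Alg. 2 runs in polynomial time and, with high probability, returns $A\in\Pi$ with $\min_jf(A_j)\ge\mu(f)/1650$.*

With different functions, we use the benchmark of [4, 20], which compares each agent with her own share. This differs from maximizing $\min_i f_i(A_i)$.

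**Theorem 4 (Complete Maximin Share Allocations).** *There is an absolute constant $\beta>0$ such that, for any monotone submodular $f_1,\dots,f_m$, some $A\in\Pi$ has $f_i(A_i)\ge\beta\,\mu(f_i)$ for all $i$. Such a partition can be found in polynomial time with high probability.*

The algorithm (Appendix B.1) inserts agents one at a time. Theorem 1(a) loses nothing in the linear term, so an insertion can be made to do little total damage to earlier agents. Agents who lose too much are inserted again, and a linear number of insertions suffices. To leave half of the blocks unused, we store the sets of three agents in one block and separate them at the end. The proof gives $\beta>10^{-15}$.

## 6 Conclusions

Under any single matroid constraint, submodular welfare, robust partitioning and maximin shares admit constant guarantees even when every element must be assigned. Our constants are far from the upper bound $1-1/e$, and the optimal ones remain open. It would also be useful to know how Alg. 1 performs in practice, since the gamma variables and the concave program appear only in its analysis.

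## A Proofs for Sample-and-Match Based Algorithms

### A.1 An Inequality for Random Spanning Trees

Digraphs may have loops and parallel arcs. Trees and connectivity ignore directions. A *circulation* is a real arc vector with zero net inflow at every node. A *tension* is an arc vector of the form $\phi(\text{head})-\phi(\text{tail})$. These two spaces are orthogonal complements.

Given conductances $\sigma>0$, let $T$ be a random maximal spanning forest, chosen with probability proportional to $\prod_{s\in T}\sigma_s$. We use three classical facts [23, 25].

- **Kirchhoff's formula.** For an arc vector $h$, let $h^T$ be the tension that agrees with $h$ on $T$. Then $\mathbb E\,h^T$ is the unique tension $t$ for which $(\sigma_s(h_s-t_s))_s$ is a circulation.
- **The forest formula.** Suppose the graph is connected, fix a root, and let $\Delta$ be the weighted Laplacian with the root's row and column removed. For a spanning forest $F$ with two components, let $C_F$ be the component without the root, and put $\omega_F=\prod_{s\in F}\sigma_s/\det\Delta$. Then $\Delta^{-1}=\sum_F\omega_F\mathbf 1_{C_F}\mathbf 1_{C_F}^{\top}$, and $\det\Delta$ is the total weight of the spanning trees.
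- **Thomson's principle.** A flow $\zeta$ with net inflows $b$ at the non-root nodes satisfies $b^\top\Delta^{-1}b\le\sum_s\zeta_s^2/\sigma_s$.

**Lemma 2 (Tree Inequality).** *Let $\zeta,\kappa$ be positive arc vectors, and suppose $\zeta$ has integer net inflow at every node. For $\sigma_s=\zeta_s/\kappa_s$,*

$$\mathbb E\,\kappa(T)\le2\max_Z\kappa(Z)+\kappa\cdot\zeta,$$

*where $Z$ ranges over arc sets with distinct tails.*

*Proof.* Both sides add over components, so assume the graph is connected. Split $T$ into the arcs $T^\uparrow$ pointing toward the root and the arcs $T^\downarrow$ pointing away from it. The arcs of $T^\uparrow$ have distinct tails.

A tree with a marked arc $s$ corresponds to a two-component forest $F=T-s$ with an arc across its cut. The arc is in $T^\uparrow$ exactly when it leaves $C_F$. Since $\kappa_s\sigma_s=\zeta_s$,

$$\mathbb E\,\kappa(T^\uparrow)=\sum_F\omega_F\,\zeta(\delta^{\rm out}C_F),\qquad \mathbb E\,\kappa(T^\downarrow)=\sum_F\omega_F\,\zeta(\delta^{\rm in}C_F).$$

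Let $b$ be the net inflows of $\zeta$. Each $b(C_F)$ is an integer, so

$$\mathbb E\,\kappa(T^\downarrow)-\mathbb E\,\kappa(T^\uparrow)=\sum_F\omega_F\,b(C_F)\le\sum_F\omega_F\,b(C_F)^2=b^\top\Delta^{-1}b\le\kappa\cdot\zeta.$$

Adding $2\,\mathbb E\,\kappa(T^\uparrow)$ proves the lemma. $\square$

### A.2 A Concave Program

Fix an admissible $(S,c)$ and a point $y\in Q^\downarrow$ that is positive on $S$. Let $J$ be the set of block indices used by $S$ or $c$. Put $\rho=m-|J|$, so that $\rho\ge m/2\ge|J|$. Define

$$L=\Big\{(\xi,z,x)\in\mathbb R^S\times\mathcal B^J\times\mathcal B:\ \sum_{j\in J}z^j+\rho x=\mathbf 1,\quad 0\le\xi_s\le z_s\ \ (s\in S)\Big\}.$$

Here $z_{(v,j)}=z^j_v$. Giving $x$ to every block outside $J$ turns $(z,x)$ into a point of $Q$. Conversely, we may average these blocks in a point of $Q$ that dominates $y$. Hence $L$ contains a point with $\xi=y|_S$ and $c\cdot z\ge c\cdot y$.

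Let $S_v$ be the set of pairs in $S$ with element $v$. For $a\in\mathbb R^S_{>0}$ and $s\in S_v$, put $q_s=2a(S_v)$. Consider

$$\max_{(\xi,z,x)\in L}\ \sum_{s\in S}(a_s\log\xi_s-q_s\xi_s)+c\cdot z.\tag{2}$$

By strict concavity in $\xi$, all optimal solutions have the same $\xi=\zeta>0$, and hence the same value $\ell=c\cdot z$. Put

$$\kappa_s=a_s/\zeta_s,\qquad p_s=\kappa_s-q_s.$$

These quantities are functions of $a$. Since $\xi_s$ can always be decreased, $p\ge0$. Consequently $\zeta(S_v)\le1/2$ and $p\cdot\zeta\le|a|$. The first-order condition, which is necessary and sufficient for optimality, reads

$$p\cdot\xi'+c\cdot z'\le p\cdot\zeta+\ell\qquad\text{for all }(\xi',z',x')\in L.\tag{3}$$

In particular,

$$\sum_{s\in S}p_sy_s\le|a|+\ell-c\cdot y\le|a|+|c|.\tag{4}$$

Let $\Phi(a)$ be the smallest face of $L$ containing all optimal solutions.

**Lemma 3 (Structure of the Optimal Face).** *For every $a>0$ there is a digraph with arc set $S$ such that:*

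1. *its circulations are exactly the $\xi$-components of the directions of $\Phi(a)$;*
2. *$\zeta$ has integer net inflow at every node;*
3. *the arcs of each $S_v$ have a common tail;*
4. *every $Z\subseteq S$ with distinct tails has $p(Z)\le4|a|$.*

*Proof.* Choose $(\zeta,z,x)$ in the relative interior of the set of optimal solutions. Then $\Phi(a)$ is the smallest face containing this point. Extend $\zeta$ by zero outside $S$.

Create a node for each $v\in V$, for each part of each $z^j$, and for each part of $x$. Add the following arcs.

- For $(v,j)\in S$, add a *main* arc from $v$ to its part in $z^j$, carrying $\zeta_{v,j}$.
- For $(v,j)\in V\times J$, add an *auxiliary* arc from $v$ to its part in $z^j$, carrying $z^j_v-\zeta_{v,j}$. Omit it if $(v,j)\in S$ and this amount is zero.
- For $v\in V$, add an auxiliary arc from $v$ to its part in $x$, carrying $\rho x_v$.

By (F2), all net inflows are integers, and the directions of $\Phi(a)$ correspond exactly to circulations. Now contract all auxiliary arcs. The circulations of the resulting graph are the restrictions of the old circulations to the main arcs. This proves properties 1–3. Moreover, main arcs with distinct tails have their elements in distinct parts of $x$.

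For property 4, choose an optimal solution $(\zeta,\bar z,\bar x)$ that minimizes $\sum_{j\in J}\|\bar z^j\|_2^2+\rho\|\bar x\|_2^2$. We claim that every $v$ with $S_v\ne\emptyset$ satisfies

$$\bar z^j_v\le\max\{\zeta_{v,j},\bar x_v\}\qquad(j\in J).\tag{5}$$

Otherwise apply (F3) to $\bar z^j$, $\bar x$ and $v$, and replace these two vectors by $\bar z^j+\epsilon d$ and $\bar x-\epsilon d/\rho$. For small $\epsilon$ the new point is in $L$. The linear term does not decrease, because $c\ge0$ and $c_{v,j}=0$ by admissibility. The sum of squares has derivative $2(\bar z^j-\bar x)\cdot d<0$, a contradiction.

Summing (5) over $j$ gives $1\le\frac12+m\bar x_v$. Hence $\rho\bar x_v\ge1/4$.

Let $Z$ have distinct tails. We write $\rho\bar x$ as a sum of $\rho$ points of $\mathcal B$, called slices, and reserve a different slice for each block index used by $S$. The point $\bar x$ lies in the smallest face containing $x$. By (F2), the slices can therefore be constructed separately on each part $C$ of $x$.

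At most one pair $(v,j)\in Z$ has $v\in C$. If there is none, give $\bar x|_C$ to every slice. Otherwise, write $\bar x|_C$ as the integral of a step function on $[0,1]$ whose values are vertices of the projected face, with the vertices containing $v$ placed first. Average this function over $\rho$ equal consecutive intervals. The first average has $v$-coordinate $\min\{1,\rho\bar x_v\}\ge1/4$. Give it to the slice reserved for $j$, and distribute the other averages arbitrarily.

For every index $j$ used by $S$, replace $\bar z^j$ by its slice. Let the new $x$ be the average of the unreserved slices and the displaced vectors $\bar z^j$. This gives a point of $L$ with $\xi'=\frac14\mathbf 1_Z$. The blocks used by $c$ are unchanged, so $c\cdot z'=\ell$. By (3), $p(Z)/4\le p\cdot\zeta\le|a|$. $\square$

We need some regularity in $a$. By (4), $\zeta$ is locally bounded away from zero. Thus limits of optimal solutions satisfy (3), and uniqueness shows that $\zeta$ and $p$ are continuous. Condition (3) also shows, by quantifier elimination, that they are semialgebraic, as is each set $\{a:\Phi(a)=\Phi\}$. Standard properties of semialgebraic sets [9] give two consequences:

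- On each coordinate line, $p$ is continuously differentiable except at finitely many points.
- Almost every $a$ has a neighborhood on which $\Phi(a)$ is constant and $\zeta$ is differentiable.

**Lemma 4 (Sensitivity of Prices).** *For almost every $a$,*

$$\Big|a_s\frac{\partial p_s}{\partial a_s}\Big|\le\kappa_s+2a_s\quad(s\in S),\qquad\sum_{s\in S}a_s\frac{\partial p_s}{\partial a_s}\le13|a|.$$

*Proof.* Take $a$ with such a neighborhood, and use the digraph of Lemma 3 with conductances $\sigma=\zeta/\kappa$. Fix $s\in S_v$, and let a dot denote $a_s\,\partial/\partial a_s$.

The face is locally constant, so $\dot\zeta$ is a circulation. Every direction $(d\xi,dz,dx)$ of the face satisfies $p\cdot d\xi+c\cdot dz=0$ throughout the neighborhood, by (3). Hence $\dot p$ is orthogonal to all circulations and is a tension. Differentiating $p=a/\zeta-q$ coordinatewise gives

$$\dot p=h-\dot\zeta/\sigma,\qquad h=\kappa_s\mathbf 1_s-2a_s\mathbf 1_{S_v}.$$

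By Kirchhoff's formula, $\dot p_s=\mathbb E\,h^T_s$.

If $s\in T$, then $h^T_s=\kappa_s-2a_s$. Otherwise $h_s^T$ is the signed sum of $h$ along the path in $T$ from the tail of $s$ to its head. This simple path starts at the common tail of $S_v$. Only its first arc can belong to $S_v$, and such an arc is traversed forward. So $h^T_s\in\{0,-2a_s\}$. Therefore

$$-2a_s\le\dot p_s\le\kappa_s\Pr[s\in T].$$

This proves the first bound. A set $Z$ with distinct tails contains at most one pair from each $S_v$, so

$$\kappa(Z)=p(Z)+q(Z)\le4|a|+2|a|.$$

Since $\kappa\cdot\zeta=|a|$, Lemma 2 gives $\mathbb E\,\kappa(T)\le13|a|$, which proves the second bound. $\square$

**Lemma 5 (Gamma Perturbation).** *Let $u\in\mathbb R^S_{>0}$. Let $X_s$ be independent gamma variables of shape $y_s/3$ and scale 1, and set $a_s=u_sX_s$. Then*

$$\mathbb E\sum_{s\in S}\frac{u_sX_s^2}{\zeta_s}\le\frac{16}3\sum_{s\in S}u_sy_s+\frac13\big(\mathbb E\,\ell-c\cdot y\big).$$

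*Proof.* The gamma density $\psi$ of shape $\alpha$ satisfies $(t\psi(t))'=(\alpha-t)\psi(t)$. Integrating by parts in $X_s$ gives

$$\mathbb E[(X_s-y_s/3)\,p_s]=\mathbb E\Big[a_s\frac{\partial p_s}{\partial a_s}\Big].$$

This is justified because $p_s$ is continuous and piecewise smooth on each line, and both $p_s$ and $a_s\,\partial p_s/\partial a_s$ are $O(1+|a|)$ by (4) and Lemma 4. In particular, the boundary terms vanish. Summing over $s$ and using the same two bounds,

$$\mathbb E\sum_sX_sp_s\le\Big(13+\frac13\Big)\mathbb E|a|+\frac13\big(\mathbb E\,\ell-c\cdot y\big).$$

For $t\in S_v$ we have $\mathbb E[X_t\,X(S_v)]=\frac{y_t}3\big(1+\frac{y(S_v)}3\big)\le\frac43\mathbb E X_t$. Hence $\mathbb E\sum_sX_sq_s\le\frac83\mathbb E|a|$. Add the two inequalities, and use $X_s(p_s+q_s)=u_sX_s^2/\zeta_s$ and $\mathbb E|a|=\frac13\sum_su_sy_s$. $\square$

### A.3 Proofs of the Rounding Guarantees

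*Proof of Theorem 1(a).* Delete from $S$ the pairs with $y_s=0$. Independently for each $s\in S$, draw:

- a gamma variable $X_s$ of shape $y_s/3$;
- a bit $I_s$ with $\Pr[I_s=1\mid X_s]=1-e^{-3X_s}$;
- membership in a set $R'$, with probability $y_s/2$ and independently of $(X_s,I_s)$.

Then

$$\Pr[I_s=1]=1-4^{-y_s/3}\le\frac{y_s}2,\qquad\mathbb E[I_sX_s]=\frac{y_s}3\big(1-4^{-1-y_s/3}\big)\ge\frac{y_s}4.$$

We can thus generate the algorithm's sample $R$, still independently over $s$, so that it contains $R'$ and every $s$ with $I_s=1$.

Put $\bar w_s=g(s|R_{<s})$ and $u_s=g(s|R'_{<s})$ for all $s\in S$. Then $I_s\bar w_s\le w_s$ and $\bar w_s\le u_s$. Both $\bar w_s$ and $u_s$ depend only on the variables of earlier pairs. Telescoping $g(R)$ and $g(R')$ gives

$$\mathbb E\sum_sI_sX_s\bar w_s\ge\frac{G(y)}4,\qquad\mathbb E\sum_su_sy_s=2G(y/2)\le2G(y).\tag{6}$$

Let $t=3/128$. Given $R'$, solve (2) on the pairs with $u_s>0$, with $a_s=u_sX_s$ and with the linear vector $3c/t^2$ in place of $c$. The omitted pairs have $\bar w_s=0$, and we leave them out of the sums below. Let $(\zeta,z,x)$ be optimal. By (F1) and the inequality $\zeta_s\ge2tX_s-t^2X_s^2/\zeta_s$,

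$$w(A)+c(A)\ge\sum_sI_s\bar w_s\zeta_s+c\cdot z\ge2t\sum_sI_sX_s\bar w_s-t^2\sum_s\frac{u_sX_s^2}{\zeta_s}+c\cdot z.$$

Since $X$ is independent of $R'$, Lemma 5 applies conditionally on $R'$. Together with (6), it gives

$$t^2\,\mathbb E\sum_s\frac{u_sX_s^2}{\zeta_s}\le\frac{32t^2}3G(y)+\mathbb E[c\cdot z]-c\cdot y.$$

Therefore

$$\mathbb E[w(A)+c(A)]\ge\Big(\frac t2-\frac{32t^2}3\Big)G(y)+c\cdot y=\frac3{512}G(y)+c\cdot y,$$

and $3/512>1/171$. $\square$

*Proof of Theorem 1(b).* Add a parallel copy of every element, and use $2m$ blocks. In this instance $S=V\times[m]$ and $c=0$ are admissible. The point $y$ remains feasible, since the copies can fill the last $m$ blocks. By part (a), a maximum-weight partition $\hat A$ of this instance has $\mathbb E\,w(\hat A)\ge G(y)/171$.

Identify each copy with its original. The vectors $z^j=\frac12(\mathbf 1_{\hat A_j}+\mathbf 1_{\hat A_{m+j}})$ then form a point of the original $Q$ with $w\cdot z\ge w(\hat A)/2$. By (F1), $g(A)\ge w(A)\ge w(\hat A)/2$. $\square$

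*Proof of Theorem 2.* Compute $y$ by (F5) and run Alg. 1 with $S=N$ and $c=0$. The value never exceeds the optimum, and its expectation is at least $0.63/342>1/543$ times the optimum. So it reaches $1/550$ of the optimum with constant probability. Repeat and keep the best partition. $\square$

*Proof of Corollary 1.* The normalized monotone submodular functions with $g(N)\le1$ form a compact convex set, and $g(A)-G(y)/342$ is linear in $g$. By Theorem 1(b), for every $g$ some $A$ makes this quantity nonnegative. The minimax theorem gives a single distribution that works for all $g$. $\square$

## B Proofs for Exchange Based Algorithms

*Proof of Lemma 1.* Assign each $U_i$ to a block containing it. If some block has two assigned sets, another has none. By (F4), one of the sets can be moved to that other block while the rest of its old block stays in place. This increases the number of occupied blocks. Repeat until every block has one set, and then relabel the blocks. $\square$

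*Proof of Theorem 3.* Assume $\mu(f)>0$ and put $\tau^*=\mu(f)/1650$. Let $h$ be the number of elements of value at least $\tau^*$. If $h\ge m$, step 1 suffices.

Otherwise consider iteration $h$. At least $k=m-h$ blocks of an optimal partition avoid $H$, so Theorem 2 gives $g(A)\ge k\mu(f)/550=3k\tau^*$. Hence $\tau\ge\tau^*$, and all elements outside $H$ have value below $\tau$. Every closed piece has value below $2\tau$, and the remainder of each block has value below $\tau$. If $n_0$ pieces are closed, subadditivity gives

$$3k\tau\le g(A)\le(2n_0+k)\tau.$$

So $n_0\ge k$, and every block of the recorded partition has value at least $\tau^*$. $\square$

### B.1 Proof for Agents with Different Functions

Set

$$\lambda=\frac1{2100},\qquad\eta=\frac\lambda{200},\qquad\theta=\frac{\lambda\eta}2,\qquad\gamma=\frac\theta{100}.$$

For each agent $i$, compute a partition $(O^i_1,\dots,O^i_m)$ by Theorem 3, and scale $f_i$ so that its smallest block has value 1. If that value is zero, the agent receives $U_i=\emptyset$ and leaves. We construct disjoint sets $U_i$, each inside a block of one common partition, with $f_i(U_i)\ge\gamma$ for all other agents. Lemma 1 then proves Theorem 4 with $\beta=\gamma/1650$.

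**Large elements.** While a remaining agent values an unassigned element at $\gamma$ or more, give her that singleton and remove her. Let $H$ be the set of assigned elements, which stay in the matroid. Let $k$ be the number of remaining agents, and assume $k\ge1$.

Since $|H|\le m-k$, we may number the blocks so that $O^i_1,\dots,O^i_k$ avoid $H$. Let $O^i$ be their union. Define weights $\omega^i$ on $O^i$ by taking marginal values along an ordering of each of these blocks and scaling them down to sum to 1 per block. For every remaining agent,

$$\omega^i(O^i)=k,\qquad\omega^i_v\le f_i(v)<\gamma,\qquad\omega^i(X)\le f_i(X)\ \text{ for }X\subseteq O^i_t,\ t\le k.$$

**The case $m\le15$.** Take any partition. Scan each block outside $H$, and give away the current piece as soon as a remaining agent values it at $\gamma$ or more. That agent leaves. An agent who never leaves would have $1\le f_i(V\setminus H)\le2\gamma k+\gamma m$, which is false. From now on let $m\ge16$.

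**The state.** We maintain $A\in\Pi$ and disjoint sets $U_i\subseteq O^i$, called *units*, for some of the $k$ agents. Each unit lies inside a block. Its elements have weights $c_v$ with

$$c(U_i)\le1,\qquad c_v\le\frac1{100},\qquad f_i(X)\ge\theta\,c(X)\ \text{ for }X\subseteq U_i.\tag{7}$$

We also maintain a set $W$ of fresh elements, disjoint from the units. Initially $W=V$ and there are no units. Call $W$ *rich* if $\omega^i(W\cap O^i)\ge k/2$ for all $k$ agents.

**Algorithm 3: An Insertion Attempt for Agent $i$**

1. Choose a block index $\alpha$ that holds no unit, and let $S=(O^i\cap W)\times\{\alpha\}$.
2. Draw $P\subseteq V$, including each element independently with probability $\eta/k$.
3. Run steps 2–3 of Alg. 1 with $g=\min\{f_i,\eta\}$ and $R=S\cap(P\times\{\alpha\})$. The linear term gives weight $\lambda c_v$ to keeping each unit element $v$ in its current block. Call the output $A'$.
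4. Let $D$ be the total $c$-weight of the unit elements that change blocks. Put $\Gamma=w(A')-\lambda D$ and $W:=W\setminus P$.
5. If $\Gamma\ge\theta$, the attempt *succeeds*. Set $A:=A'$ and delete the moved elements from the old units. Let $U_i$ consist of the elements in $A'\cap R$, with weights $w/w(A')$.

On success, $\theta\le w(A')\le\eta$. Hence (7) is preserved, and $D\le\eta/\lambda=1/200$.

**Lemma 6 (Insertion).** *If $W$ is rich and at most $m/2-1$ blocks hold units, an attempt succeeds with probability at least $\lambda/2$.*

*Proof.* The input to Alg. 1 is admissible. Let $y$ equal $\eta/k$ on $S$, equal $1-\eta/k$ on the current pairs of unit elements, and vanish elsewhere.

We first check that $y\in Q^\downarrow$. Write

$$\mathbf 1=\Big(1-\frac\eta k\Big)\sum_{j=1}^m\mathbf 1_{A_j}+\frac\eta k\sum_{t=1}^m\mathbf 1_{O^i_t}.$$

This is a combination of bases with total coefficient $m$. Give each block $j\ne\alpha$ the term of $A_j$, and give block $\alpha$ the terms of $O^i_1,\dots,O^i_k$. Each block now has total coefficient at most 1. Divide the remaining terms so that each has total coefficient exactly 1. The result lies in $Q$ and dominates $y$.

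Next we bound $G(y)$, identifying $S$ with $O^i\cap W$. If $g(X)\le\eta/2$, adding one element does not reach the truncation level. So

$$\sum_{v\in O^i\cap W}\frac\eta k\,g(v|X)\ge\frac\eta k\sum_{t\le k}\big(f_i(O^i_t\cap W)-f_i(X)\big)\ge\eta\Big(\frac12-\frac\eta2\Big)\ge\frac\eta4.$$

For every $X$, the left side is therefore at least $\eta/4-g(X)/2$. It follows that

$$G(y)=\sum_v\frac\eta k\,\mathbb E\,g(v|R_{<v})\ge\mathbb E\sum_v\frac\eta k\,g(v|R)\ge\frac\eta4-\frac{G(y)}2,$$

so $G(y)\ge\eta/6$.

The units have total weight at most $k$. Theorem 1(a) now gives $\mathbb E\,\Gamma\ge\eta/1026-\lambda\eta\ge2\theta$. Since $\Gamma\le\eta$, we get $\Pr[\Gamma\ge\theta]\ge\theta/\eta=\lambda/2$. $\square$

*Proof of Theorem 4.* Divide the $k$ agents into $\lceil k/3\rceil$ teams of at most three. While some team is unsettled, perform the following round for it.

1. **Insert.** For each member in turn, repeat Alg. 3 until it succeeds.
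2. **Merge.** Bring the members' units into one block, adding one member at a time. Split every unit already in the common block into two sets whose weights differ by at most $1/100$. By (F4), move one set from each unit to the next member's block. Of the two resulting blocks, choose one that has at least half of that member's weight. Restrict these units to the chosen block. When all members are merged, the team is settled.
3. **Discard.** If a settled team has a unit of weight below $1/10$, delete its units and mark it unsettled.

At most $\lceil k/3\rceil+2\le m/2$ blocks are in use at any time, including the target of the current insertion. So Lemma 6 applies whenever $W$ is rich.

Before merging, each new unit has weight at least $0.99$. A merge reduces a weight $x$ to no less than $(x-0.01)/2$, and there are at most two merges. Hence every unit has weight at least $1/5$ when its team is settled. Merging does not affect other teams.

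A discarded team has thus lost at least $1/10$ to insertions since it was last settled. The insertions of one round remove at most $3/200$ in total. So the number of discards is at most $0.15$ times the number of completed rounds. At the start of a round, completed rounds minus discards equals the number of settled teams, which is at most $k-1$. Therefore at most $2k$ rounds are started, and at most $6k$ attempts succeed.

Allow $n_1=48k/\lambda$ attempts, and draw their sets $P$ independently in advance. Let $W^*$ be the complement of their union, so that $W\supseteq W^*$ throughout. Elements belong to $W^*$ independently, each with probability at least $1-n_1\eta/k\ge3/4$. Thus $\omega^i(W^*\cap O^i)$ has mean at least $3k/4$ and variance at most $\gamma k/4$. By Chebyshev's inequality, it is below $k/2$ with probability at most $4\gamma/k$. So $W^*$ is rich with probability at least $1-4\gamma$.

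Given the past, an attempt made with rich $W$ succeeds with probability at least $\lambda/2$. The expected number of such attempts is therefore at most $12k/\lambda=n_1/4$. If the algorithm is unfinished and $W^*$ is rich, there were $n_1$ such attempts. By Markov's inequality, this has probability at most $1/4$.

Hence all teams are settled with probability at least $3/4-4\gamma$, and repetition amplifies this probability. At that point (7) gives $f_i(U_i)\ge\theta/10\ge\gamma$ for each of the $k$ agents. Their units avoid $H$. Applying Lemma 1 to these units and the previously assigned sets completes the proof. $\square$
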